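\documentclass[twocolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\UAT}{U^{\rm UAT}}
\newcommand{\UF}{U^{\mathcal F}}
\newcommand{\id}{\mathbf{1}}

\begin{document}

\title{A short proof that one qubit is a universal approximant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single qubit into which the input is repeatedly uploaded can approximate uniformly any continuous function from a cube to the closed unit disc. We give a short and self-contained proof of this theorem of P\'erez-Salinas \emph{et al.} The target $fe^{i\phi}$ is an entry of one rotation, whose complex angle is $e^{i\phi}\arcsin f$. This angle is close to a sum of complex exponentials, the rotation by each exponential is exactly two gates, and small rotations add their angles to first order. One Taylor estimate controls the error. The proof needs no functional analysis, spectral factorization or Lie brackets, and it specifies the gates. It also gives convergent approximations of functions with jumps by circuits of Fourier gates.
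\end{abstract}

\maketitle

\section{Introduction}

A quantum circuit whose gates depend on a classical variable defines a function of that variable. The smallest such model has one qubit, and receives the variable again in every layer~\cite{reuploading}. It is natural to ask which functions this model can reach when its depth is unrestricted.

For neural networks the corresponding question is settled by the Universal Approximation Theorem (UAT)~\cite{cybenko}. P\'erez-Salinas, L\'opez-N\'u\~nez, Garc\'ia-S\'aez, Forn-D\'iaz and Latorre formulated a quantum UAT~\cite[Theorem~4]{source}: one amplitude of one qubit approximates any continuous complex function of modulus at most one, in any number of variables. The difficulty is that a network adds the contributions of its neurons, whereas a circuit multiplies matrices that do not commute. The case of one variable has since been treated with quantum signal processing~\cite{yu,motlagh,shaya}. The multivariate universality results of Refs.~\cite{minimal,liu} take the quantum UAT as an input.

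In this paper we prove the quantum UAT by expanding the \emph{angle} of a rotation rather than its amplitude. The angle is taken to be a complex number, so that modulus and phase are handled together. The proof then reduces to one identity between $2\times2$ matrices, the Weierstrass approximation theorem and Taylor's formula.

The underlying mechanism is classical. Adding generators by repeating small steps is the Lie--Trotter method~\cite{trotter}. Pressley and Segal use it to show that polynomial loops are dense in a loop group~\cite[Sec.~3.5]{pressley}, and Pryor and Khaneja use conjugated small rotations to synthesize Fourier series in spin ensembles~\cite{pryor}. These two arguments are the closest to ours. The same linearization appears in nonlinear Fourier analysis and in quantum signal processing~\cite{alexis,rossi}. For re-uploading circuits, summing the generators was proposed heuristically in Ref.~\cite[Sec.~3.2]{reuploading}, without a bound on the corrections. Our contribution is the reduction of the full complex, multivariate theorem to a single use of this mechanism.

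Section~\ref{sec:theory} states the results and compares the argument with earlier ones, and Sec.~\ref{sec:conclusions} concludes. The proof of the quantum UAT is in Appendix~\ref{app:uat}, and its consequences fill the rest of Appendix~\ref{app:proofs}. Appendix~\ref{app:weierstrass} recalls a proof of the Weierstrass theorem, so that no step rests on a citation.

\section{Universality from small rotations}\label{sec:theory}

\subsection{Set-up and notation}

We write $I_m=[0,1]^m$, denote the operator norm by $\|\cdot\|$, and use the rotations $R_y(\theta)=e^{-i\theta Y/2}$ and $R_z(\theta)=e^{-i\theta Z/2}$.

\begin{definition}
The rotation by the complex angle $w\in\mathbb C$ is
\begin{equation}
V(w)=e^{A(w)},\qquad
A(w)=\begin{pmatrix}0&-\bar w\\ w&0\end{pmatrix}.
\end{equation}
\end{definition}

The matrix $A(w)$ is anti-Hermitian, is real-linear in $w$ and has norm $|w|$. In particular, $V(w)$ is unitary. For real $r$ and $\gamma$ we have $V(r)=R_y(2r)$ and $A(re^{i\gamma})=R_z(\gamma)A(r)R_z(-\gamma)$. Hence
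\begin{equation}\label{eq:key}
\begin{split}
V(re^{i\gamma})&=R_z(\gamma)\,R_y(2r)\,R_z(-\gamma)\\
&=\begin{pmatrix}\cos r&-e^{-i\gamma}\sin r\\ e^{i\gamma}\sin r&\cos r\end{pmatrix}.
\end{split}
\end{equation}
The first line will connect $V$ with the gates, and the second with the target function.

\subsection{Approximation theorems}

\subsubsection*{Continuous functions}

The classical ingredient is the density of trigonometric polynomials, whose coefficients we write in polar form.

\begin{theorem}\label{th:weierstrass}
{\bf Weierstrass}\\
For every continuous $h:I_m\to\mathbb C$ and every $\delta>0$ there is a finite sum
\begin{equation}\label{eq:p}
p(\vec x)=\sum_{j=1}^M r_j\,e^{i(\vec v_j\cdot\vec x+b_j)},
\end{equation}
with $r_j\ge0$, $b_j\in\mathbb R$ and $\vec v_j\in\pi\mathbb Z^m$, such that $|p-h|<\delta$ on $I_m$.
\end{theorem}

The gate and the main theorem are those of Ref.~\cite{source}.

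\begin{definition}
For $\vec\omega\in\mathbb R^m$ and $\alpha,\varphi\in\mathbb R$, the UAT gate with parameters $\vec\theta=(\vec\omega,\alpha,\varphi)$ is
\begin{equation}\label{eq:gate}
\UAT(\vec x;\vec\theta)=R_y(2\varphi)\,R_z(2\vec\omega\cdot\vec x+2\alpha).
\end{equation}
\end{definition}

\begin{theorem}\label{th:uat}
{\bf Quantum UAT}\\
Suppose that $f:I_m\to[0,1]$ and $\phi:I_m\to[0,2\pi)$ make $z=fe^{i\phi}$ continuous. For every $\epsilon>0$ there are $N$ and $\vec\theta_1,\dots,\vec\theta_N$ such that
\begin{equation}
\Big|z(\vec x)-\bra1\prod_{i=1}^N\UAT(\vec x;\vec\theta_i)\ket0\Big|<\epsilon
\end{equation}
for all $\vec x\in I_m$.
\end{theorem}

The phase $\phi$ need not be continuous, and $f$ may take the values $0$ and $1$. To build the circuit, apply Theorem~\ref{th:weierstrass} to $h=e^{i\phi}\arcsin f$ and call the resulting terms $w_1,\dots,w_M$. The circuit is
\begin{equation}\label{eq:circuit}
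\big[V(w_1/n)\cdots V(w_M/n)\big]^n
\end{equation}
for a large integer $n$. Appendix~\ref{app:uat} gives the proof.

\subsubsection*{Functions with jumps}

Reference~\cite{source} also treats piecewise continuous functions of one variable, using a second gate.

\begin{definition}
The Fourier gate with real parameters $\omega,\alpha,\beta,\varphi,\lambda$ is
\begin{multline}
\UF(x;\omega,\alpha,\beta,\varphi,\lambda)=R_z(\alpha+\beta)R_y(2\lambda)\\
\times R_z(\alpha-\beta)R_z(2\omega x)R_y(2\varphi).
\end{multline}
\end{definition}

Theorem~2 of Ref.~\cite{source} asserts that these gates reproduce the Fourier partial sums of the target exactly. That cannot hold in general, because a partial sum may exceed one in modulus (Appendix~\ref{app:fourier}). The universality claim drawn from it is nevertheless true, and follows from Theorem~\ref{th:uat}.

\begin{theorem}\label{th:fourier}
{\bf Universality of Fourier gates}\\
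Let $z:[a,b]\to\mathbb C$ satisfy $|z|\le1$ and be continuous outside a finite set $D$. There are finite products $\mathcal U_k$ of Fourier gates such that
\begin{equation}
\lim_{k\to\infty}\bra1\mathcal U_k(x)\ket0=z(x)
\end{equation}
for every $x\in[a,b]$. The convergence is uniform on closed sets disjoint from $D$, and holds in $L^q$ for $1\le q<\infty$.
\end{theorem}

\subsubsection*{Comparison with earlier approaches}

The argument for Theorem~\ref{th:uat} in Ref.~\cite{source} follows Cybenko~\cite{cybenko}. It uses the Hahn--Banach theorem, the Riesz representation theorem and the uniqueness of Fourier transforms of measures. The Hahn--Banach step requires a linear subspace, which the circuit amplitudes do not form, since they are bounded by one. As written, the argument therefore shows only that their linear span is dense. The passage from a sum to a single circuit is supplied here by Eq.~\eqref{eq:circuit}.

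The route through quantum signal processing~\cite{yu,motlagh,shaya} also starts from a trigonometric approximation. It then completes the polynomial to a unitary matrix by Fej\'er--Riesz factorization, and extracts the gates by induction on the degree. This produces economical circuits, but both steps rely on there being one variable. Our proof has neither step, and the number of variables plays no role in it.

Arguments from ensemble control use iterated Lie brackets~\cite{khaneja,tao}, or synthesize a real angle about a fixed axis~\cite{pryor}. A rotation by a trigonometric polynomial is also used for real targets in the two-qubit model of Ref.~\cite[Proposition~E.1]{shaya}. To reach a complex target from fixed-axis rotations one needs a further decomposition, and the obvious one, into modulus and phase, fails. For example, $z=(x_1-\frac12)+i(x_2-\frac12)$ has modulus at least $\frac12$ on the boundary of $I_2$ and winds once around zero there. A function $e^{i\gamma}\sin r$, with $\gamma$ and $r$ real and continuous on $I_2$, cannot wind, so its uniform distance from $z$ is at least $\frac12$. The complex angle makes any decomposition unnecessary.

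\section{Conclusions}\label{sec:conclusions}

The universality of one qubit follows from reading Eq.~\eqref{eq:key} in two ways. Every continuous target is an entry of a rotation by a continuous complex angle, and every rotation by a complex exponential is a circuit. Small steps turn a sum of exponentials into a product of these circuits.

The construction is explicit and approximates the whole output state (Appendix~\ref{app:output}). We make no claim that its depth is optimal.

\appendix

\section{Proofs of the quantum theorems}\label{app:proofs}

\subsection{Proof of the quantum UAT}\label{app:uat}

\begin{proof}[Proof of Theorem~\ref{th:uat}]
{\bf i)} \emph{The target is an entry of a rotation.} Let
\begin{equation}
h=e^{i\phi}\arcsin f=z\,\frac{\arcsin|z|}{|z|}.
\end{equation}
The function $\arcsin(r)/r$, with value $1$ at $r=0$, is continuous on $[0,1]$. Thus $h$ is continuous, $|h|\le\pi/2$, and Eq.~\eqref{eq:key} gives $\bra1V(h)\ket0=z$.

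By Theorem~\ref{th:weierstrass}, choose $p=w_1+\dots+w_M$ with $|p-h|<\epsilon/2$ on $I_m$, where $w_j=r_je^{i\gamma_j}$ and $\gamma_j=\vec v_j\cdot\vec x+b_j$. Put $L=\pi/2+\sum_jr_j$ and fix an integer $n\ge L^2/\epsilon$.

{\bf ii)} \emph{Each term is two gates.} By Eq.~\eqref{eq:key},
\begin{equation}\label{eq:two}
V(w_j/n)=\big[R_z(\gamma_j)\big]\big[R_y(2r_j/n)R_z(-\gamma_j)\big].
\end{equation}
Both brackets are UAT gates, the first with $\varphi=0$. With $W=V(w_1/n)\cdots V(w_M/n)$, the power $W^n$ is therefore a product of UAT gates.

{\bf iii)} \emph{Small angles add.} Fix $\vec x$, set $w_0=-h$, and consider for real $t$
\begin{equation}
F(t)=e^{tA(w_0)}e^{tA(w_1)}\cdots e^{tA(w_M)}.
\end{equation}
Then $F(0)=\id$ and $F'(0)=A(p-h)$. By the product rule, $F''(t)$ has one term for each ordered pair $(j,k)$, in which $A(w_j)$ and $A(w_k)$ are inserted among unitary factors. Hence $\|F''(t)\|\le(\sum_{j=0}^M|w_j|)^2\le L^2$. Since $F(1/n)=V(h/n)^{-1}W$, Taylor's formula with integral remainder gives
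\begin{equation}
\begin{split}
\|W-V(h/n)\|&=\|F(1/n)-\id\|\\
&\le\frac{|p-h|}{n}+\frac{L^2}{2n^2}.
\end{split}
\end{equation}
Unitary matrices satisfy $\|P^n-Q^n\|\le n\|P-Q\|$, as one sees by replacing one factor at a time. Since $V(h/n)^n=V(h)$,
\begin{equation}\label{eq:bound}
\|W^n-V(h)\|\le|p-h|+\frac{L^2}{2n}<\epsilon
\end{equation}
at every $\vec x\in I_m$. The lower left entry gives $|\bra1W^n\ket0-z|<\epsilon$.
\end{proof}

The appendix of Ref.~\cite{source} writes the two factors of Eq.~\eqref{eq:gate} in the opposite order, and uses the opposite sign in $R_z$. The proof covers these conventions too. For the order, move $R_y$ into the first bracket of Eq.~\eqref{eq:two}. The sign is absorbed in $\vec\omega$ and $\alpha$.

\subsection{Proof for the Fourier gates}\label{app:fourier}

\begin{proof}[Proof of Theorem~\ref{th:fourier}]
Every UAT gate in one variable is a Fourier gate:
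\begin{equation}
\UAT(x;\omega,\alpha,\varphi)=\UF(x;\omega,\alpha,-\alpha,0,\varphi).
\end{equation}
An affine change of variable preserves the form of the gates, so Theorem~\ref{th:uat} holds on $[a,b]$.

Let $E_k$ consist of $D$, the endpoints $a,b$, and all points of $[a,b]$ at distance at least $1/k$ from $D$. This set is closed and the points of $D$ are isolated in it, so $z$ restricted to $E_k$ is continuous. Extend this restriction linearly across the finitely many gaps. The extension is continuous and takes values in the closed unit disc, by convexity. Theorem~\ref{th:uat} now gives a circuit $\mathcal U_k$ whose amplitude is within $1/k$ of $z$ on $E_k$.

Each point of $[a,b]$, and each closed set disjoint from $D$, lies in $E_k$ for all large $k$. Outside $E_k$ the error is at most $2$, on a set of length at most $2|D|/k$. All three kinds of convergence follow.
\end{proof}

To see why exact partial sums cannot be required, take $z(x)=\operatorname{sgn}x$ on $[-\pi,\pi]$. Its partial sums of orders $2k-1$ and $2k$ both equal
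\begin{equation}
\frac4\pi\sum_{j=1}^k\frac{\sin((2j-1)x)}{2j-1}.
\end{equation}
At $x=\pi/(2k)$ this is a midpoint Riemann sum for $\frac2\pi\int_0^\pi\frac{\sin t}{t}\,dt\approx1.179$, the Gibbs overshoot. It exceeds one for $k=1$ and for all large $k$, which no entry of a unitary matrix can do.

\subsection{Output and resources of the circuit}\label{app:output}

Equation~\eqref{eq:bound} bounds the whole matrix. The output $W^n\ket0$ is therefore within $\epsilon$ of the state $\sqrt{1-f^2}\,\ket0+fe^{i\phi}\ket1$, global phase included.

The circuit has $2Mn$ gates as written. Merging adjacent $z$ rotations leaves
\begin{equation}
N=Mn+1,\qquad n=\lceil L^2/\epsilon\rceil,
\end{equation}
where $M$ and $L$ are determined by the classical sum $p$.

Finally, tunable weights can be dispensed with. Since $\vec v_j\in\pi\mathbb Z^m$, each $R_z(\pm\gamma_j)$ is a constant gate times integer powers of the gates $R_z(\pi x_k)$. Negative powers are removed by $R_z(-\theta)=R_y(\pi)R_z(\theta)R_y(-\pi)$. Thus $W^n$ is exactly a product of constant gates and the fixed encodings $R_z(\pi x_1),\dots,R_z(\pi x_m)$. References~\cite{minimal,liu} obtain universality with fixed encodings by combining the quantum UAT with quantum signal processing.

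\section{Weierstrass theorem for complex exponentials}\label{app:weierstrass}

This is Bernstein's argument~\cite{bernstein} after a change of variables.

\begin{proof}[Proof of Theorem~\ref{th:weierstrass}]
The map $\vec x\mapsto\vec u$ given by $u_k=(1-\cos\pi x_k)/2$ is a homeomorphism of $I_m$, so $h(\vec x)=g(\vec u)$ with $g$ continuous. As $g$ is bounded and uniformly continuous, there is a constant $C$ such that
\begin{equation}
|g(\vec s)-g(\vec u)|\le\delta/2+C|\vec s-\vec u|^2
\end{equation}
for all $\vec s,\vec u\in I_m$.

Let $S_1,\dots,S_m$ be independent binomial variables with $K$ trials and success probabilities $u_1,\dots,u_m$. The expectation $p=\mathbb E\,g(\vec S/K)$ is a polynomial in $\vec u$, so as a function of $\vec x$ it has the form~\eqref{eq:p}. Moreover,
\begin{equation}
\mathbb E\,|\vec S/K-\vec u|^2=\sum_{k=1}^m\frac{u_k(1-u_k)}{K}\le\frac{m}{4K}.
\end{equation}
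Hence $|p-h|\le\delta/2+Cm/(4K)$, which is less than $\delta$ for large $K$.
\end{proof}

\end{document}
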